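# Two agents, one inequality: a short proof of EF1 and Pareto optimality for goods and chores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aziz, Caragiannis, Igarashi and Walsh proved that two agents with additive utilities for $m$ indivisible goods and chores always have an allocation that is Pareto-optimal and envy-free up to one item, and that it can be computed in $O(m^2)$ time. We give a short, self-contained proof of this theorem. It uses a greedy rule that runs in $O(m\log m)$ time and never moves an item once it is placed. Fairness and efficiency both follow from one inequality. We also give brief proofs of their two other existence results for indivisible items, which hold for any number of agents with additive utilities.

## 1 Introduction

Two flatmates have to share out some furniture and a list of household jobs. Both want the sofa, neither wants to clean the oven, and they disagree about whether walking the dog is a pleasure. They would like a division that is Pareto-optimal (PO) and envy-free up to one item (EF1), meaning that any envy vanishes once a single item is ignored.

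Aziz et al. (2022) showed that such a division exists when utilities are additive. This is their Theorem 2, the one result they call a main theorem, and it is our target. Their algorithm starts from an allocation that favours one agent and transfers items until the other is satisfied. An exchange argument shows that every intermediate allocation is PO. A separate analysis of the last transfer shows that the process has not gone too far.

We build the allocation from nothing instead. The items over which the agents are in conflict are put in a row, and each agent is served from her own end. An item is decided against an agent only when she is free of envy, so the process cannot go too far. Our results are as follows.

- For two agents with additive utilities of any sign, this rule returns an EF1 and PO allocation in $O(m\log m)$ time (Section 3). The proof invokes no earlier result and makes no assumption about ties or zero utilities.
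- For any number of agents with additive utilities, we condense the proof that double round robin is EF1 (Section 4). We also prove the existence of a connected PROP1 allocation of a path without passing through cake cutting (Section 5). Section 3 is independent of both.

### 1.1 Related Work

Sorting items by utility ratio goes back at least to the Adjusted Winner rule of Brams and Taylor (1996), on which the algorithm of Aziz et al. is based. The closest later proof is by Shoshan et al. (2023), who allow capacity constraints. They construct a sequence of allocations, each maximizing its own weighted sum of utilities, and locate the step at which envy changes sides. Garg and Sharma (2024) allow unequal entitlements and maintain a market equilibrium through a sequence of transfers and price changes.

Both papers use welfare weights, or the corresponding prices, to certify efficiency and to exclude mutual envy. We take that idea from them. Our saving is that a single weight, read off from the output, serves for the whole run. There are no transfers to justify, no weights to update and no crossing point to analyze.

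For two agents, avoiding a chore can be treated as receiving a good (Bei et al., 2018; Li et al., 2025). This reduces the problem to goods, but one still needs a theorem for goods. Two options are the maximum Nash welfare theorem (Caragiannis et al., 2019), which gives no efficient algorithm, and the adjusted winner analysis of Chakraborty et al. (2021). Our notation applies this symmetry item by item, and the proof needs neither theorem.

Giving a good to an unenvied agent is the rule of Lipton et al. (2004). Its counterpart, giving a chore to an agent who envies nobody, is analyzed by Bhaskar et al. (2021). Our algorithm is these rules run in an order for which an envy cycle never forms. Hosseini et al. (2026) also use a two-ended greedy rule, for normalized two-agent instances, to combine EF1 with approximate equitability.

## 2 Model and Fairness Concepts

There is a set $N=\{1,\dots,n\}$ of agents and a set $O$ of $m$ indivisible items. Agent $i$ has a utility $u_i(o)\in\mathbb R$ for each item $o$. Utilities are *additive*: $u_i(X)=\sum_{o\in X}u_i(o)$. An *allocation* $\pi$ partitions $O$ into possibly empty bundles $\pi(1),\dots,\pi(n)$. Agent $i$ *envies* agent $j$ if $u_i(\pi(i))<u_i(\pi(j))$, and we use the same term when only some items have been placed.

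**Definition 1 (EF1).** An allocation $\pi$ is *EF1* if, whenever $i$ envies $j$, some $o\in\pi(i)\cup\pi(j)$ satisfies $u_i(\pi(i)\setminus\{o\})\ge u_i(\pi(j)\setminus\{o\})$.

**Definition 2 (PO).** An allocation is *PO* if no other allocation gives every agent at least as much utility and some agent strictly more.

Running times count arithmetic operations and comparisons.

## 3 Finding an EF1 and PO Allocation for Two Agents

**Theorem 1.** *For two agents with additive utilities, an EF1 and PO allocation exists and can be computed in $O(m\log m)$ time.*

Once an item $o$ has been placed, define agent $i$'s *gain* from it by

$$
g_i(o)=\begin{cases}u_i(o)&\text{if } i \text{ holds } o,\\ -u_i(o)&\text{if the other agent holds } o,\end{cases}
$$

and let $g_i(X)=\sum_{o\in X}g_i(o)$. Thus $i$ is free of envy with respect to the items in $X$ exactly when $g_i(X)\ge0$.

Call $o$ *contested* if $u_1(o)u_2(o)>0$, that is, if it is a good for both agents or a chore for both. To place such an item *for* $i$, and *against* the other agent $j$, is to give it to $i$ if it is a good and to $j$ if it is a chore. Either way,

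$$g_i(o)=|u_i(o)|\qquad\text{and}\qquad g_j(o)=-|u_j(o)|.$$

If $o$ is not contested, then $\max_i u_i(o)\ge0\ge\min_i u_i(o)$. Giving it to an agent who values it most therefore makes both gains nonnegative.

> **Algorithm 1: Two-Ended Greedy**
>
> 1. Give each uncontested item to an agent who values it most.
> 2. List the contested items in nondecreasing order of $\rho(o)=|u_2(o)|/|u_1(o)|$.
> 3. While the list is nonempty:
>    - if agent 2 does not currently envy agent 1, remove the first item and place it for agent 1;
>    - otherwise, remove the last item and place it for agent 2.

**Lemma 1.** *For the output of Algorithm 1, there is a number $t>0$ such that*

$$t\,g_1(X)+g_2(X)\ge0\qquad\text{for every }X\subseteq O. \tag{1}$$

*Proof.* The items placed for agent 1 form a prefix of the sorted list, and all ratios are positive. So we can choose $t>0$ with $\rho\le t$ on this prefix and $\rho\ge t$ on the rest of the list. Then $t\,g_1(o)+g_2(o)$ equals $(t-\rho(o))|u_1(o)|\ge0$ on the prefix and $(\rho(o)-t)|u_1(o)|\ge0$ on the rest. It is also nonnegative on uncontested items, where both gains are nonnegative. Now sum over $X$. ∎

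*Proof of Theorem 1.* Any other allocation arises from the output by switching the owner of every item in some set $X$. This changes agent $i$'s utility by $-g_i(X)$. By (1), if one agent's utility rises then the other's falls. Hence the output is PO.

For EF1, fix an agent $i$. If no item was placed against her, all her gains are nonnegative and she has no envy. Otherwise, let $o$ be the last item placed against her, and let $X$ be the set of all items placed before $o$. Then $g_i(X)\ge0$:

- for $i=2$, this is the test in Step 3;
- for $i=1$, the test failed, so $g_2(X)<0$, and (1) gives $g_1(X)>0$.

Every item placed after $o$ was placed for $i$. Hence $g_i(O\setminus\{o\})\ge g_i(X)\ge0$, as EF1 requires.

Sorting takes $O(m\log m)$ time. With a running total of agent 2's gains, the remaining work is constant per item. ∎

**Example 1.** Consider the following utilities.

| | $a$ | $b$ | $c$ | $d$ | $e$ |
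|---|---|---|---|---|---|
| $u_1$ | −2 | 6 | 1 | −1 | 1 |
| $u_2$ | −1 | 6 | 2 | −3 | −1 |
| $\rho$ | 1/2 | 1 | 2 | 3 | uncontested |

Item $e$ goes to agent 1. Then $a$ and $b$ are placed for agent 1, after which $d$ and $c$ are placed for agent 2. Agent 2's running total takes the values $1,0,-6,-3,-1$. The output gives $\{b,d,e\}$ to agent 1 and $\{a,c\}$ to agent 2. Agent 1 has no envy, and agent 2's envy vanishes without $b$, the last item placed against her. Inequality (1) holds with $t=1$.

**Remark 1.** The same proof gives the stronger two-agent theorem of Garg and Sharma (2024). Given entitlements $w_1,w_2>0$, say that $i$ envies $j$ if $u_i(\pi(i))/w_i<u_i(\pi(j))/w_j$, and use this notion in Step 3 and in Definition 1. In the EF1 argument, divide both gains from each item by its holder's entitlement. This preserves their signs and, item by item, inequality (1). So the output is weighted EF1.

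The output is also undominated by fractional allocations. With the original gains, moving a fraction $\lambda_o\ge0$ of each item $o$ changes $tu_1+u_2$ by $-\sum_o\lambda_o\,(t\,g_1(o)+g_2(o))\le0$.

## 4 Finding an EF1 Allocation for Many Agents

The *double round robin* algorithm of Aziz et al. has two phases.

1. The items that nobody values positively are padded with zero-valued dummies until their number is a multiple of $n$. The agents take turns picking a favourite among them in the order $1,\dots,n$.
2. The agents take turns picking a favourite among the other items in the order $n,\dots,1$. An agent who values no remaining item positively takes a zero-valued dummy instead, and the last round is completed in this way.

The dummies are then discarded. The pairing in the proof below is theirs. Gains only allow their four comparisons to be treated together.

**Theorem 2.** *For additive utilities, double round robin returns an EF1 allocation.*

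*Proof.* Fix distinct agents $i,j$, and define $i$'s gains on $\pi(i)\cup\pi(j)$ as in Section 3. Pair each pick of $i$ with the next pick of $j$ in the same phase, if there is one. Agent $i$ picks a favourite, so every pair has nonnegative total gain.

Nothing is unpaired in the phase where $i$ precedes $j$. In the other phase, if it is nonempty, exactly two items are unpaired: $j$'s first pick and $i$'s last. One of these has nonnegative gain, namely $j$'s pick if this is phase 1 and $i$'s pick if it is phase 2. Deleting the other leaves $i$ without envy. If it is a dummy, no deletion is needed. ∎

Sorting each agent's preferences gives running time $O(nm\log m)$. We do not reprove the sharper bound $O(\max\{m\log m,mn\})$ that Aziz et al. state for this algorithm.

## 5 Finding a Connected PROP1 Allocation

Let the items $o_1,\dots,o_m$ lie on a path, and let $s_i=u_i(O)/n$. An allocation is *connected* if every bundle is an interval, possibly empty. It is *PROP1$_{outer}$* if each agent $i$ can reach utility $s_i$ by adding or removing at most one item while keeping her bundle an interval.

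Aziz et al. divide a cake and round the cuts. We run the moving knife of Dubins and Spanier (1961) directly on the items.

**Theorem 3.** *For additive utilities, a connected PROP1$_{outer}$ allocation of a path exists and can be computed in polynomial time.*

*Proof.* Prepend a zero-valued dummy $o_0$. Write $[a,b]=\{o_a,\dots,o_b\}$, which is empty if $b<a$. We serve agents from left to right, keeping a position $x$, initially $0$, and a set of $k$ waiting agents.

*Case 1: some $s_i$ is positive.* Agents with $s_i\le0$ get nothing, and the others wait. We maintain that $[x+1,m]$ is the unassigned part and that $u_j([x,m])\ge ks_j$ for every waiting $j$.

If $k=1$, the waiting agent takes $[x+1,m]$. Otherwise, choose the least $y\ge x$ such that $u_i([x,y])\ge s_i$ for some waiting $i$, noting that $y=m$ qualifies. Give $[x+1,y]$ to $i$. In both situations the agent served reaches her share by adding $o_x$. In the second, every other waiting $j$ has $u_j([x,y-1])<s_j$, so $u_j([y,m])>(k-1)s_j$. Continue with $x=y$.

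*Case 2: every $s_i$ is nonpositive.* All agents wait. We maintain that $[x,m]$ is the unassigned part and that $u_j([x+1,m])\ge ks_j$ for every waiting $j$.

Choose the greatest $y\le m$ such that $u_i([x+1,y])\ge s_i$ for some waiting $i$, noting that $y=x$ qualifies. Give $[x,y]$ to $i$, who reaches her share by removing $o_x$. If $y=m$, stop and give the remaining agents empty bundles, which meet their shares. This happens at the latest when $k=1$. Otherwise, every other waiting $j$ has $u_j([x+1,y+1])<s_j$, so $u_j([y+2,m])>(k-1)s_j$. Continue with $x=y+1$.

Finally, discard $o_0$, whose addition or removal changes no utility. There are at most $n$ rounds, each taking $O(nm)$ time. ∎

## 6 Discussion

Inequality (1) does both jobs in Theorem 1. Applied to the items that a reallocation would move, it gives efficiency. Applied to the items placed so far, it shows that one of the two agents can afford to lose the next item.

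The restriction to two agents is essential to this method. Mackenzie and Suzuki (2026, Theorem 4.3) give a three-agent instance with additive utilities in which no EF1 allocation is fractionally Pareto-optimal. Positive welfare weights therefore cannot always certify an EF1 allocation. To our knowledge, it remains open whether EF1 and ordinary PO are compatible for three or more agents with additive utilities over goods and chores.
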